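# The Size of Piyavskii's Upper-Bounding Function for Multivariate Hölder Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best upper bound on a Hölder function of $n$ variables after $k$ evaluations is the lower envelope of $k$ "parabolic cones". We determine the worst-case size of this envelope over arbitrary evaluation points, up to a polylogarithmic factor, for the Euclidean norm, every fixed $n\ge2$ and every fixed Hölder exponent in $(0,1)$. The largest number of vertices (transversal intersections of $n+1$ cones on the envelope) is $k^{\lceil n/2\rceil+1}$, except for $n=3$, where it is $k^2$. The same orders hold for the number of local maxima when $n$ is even or $n=3$.

**Key words:** Global optimization, Hölder functions, lower envelopes, weighted Voronoi diagrams.

## 1. Introduction

Let $f$ be a function to be maximized over a full-dimensional hyperrectangle $R\subset\mathbb R^n$. Suppose that constants $L>0$ and $\alpha\ge1$ are known for which
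$$|f(x)-f(y)|\le L\|x-y\|^{1/\alpha}\qquad(x,y\in R)$$
in the Euclidean norm. Once $f$ has been evaluated at $x^1,\dots,x^k$, its best upper bound is
$$F^k(x)=\min_{1\le j\le k}\ \big\{f(x^j)+L\|x-x^j\|^{1/\alpha}\big\}.$$
Piyavskii's method [13] evaluates $f$ next at a maximizer of $F^k$.

For $\alpha=1$, Mladineo [12] finds this maximizer by enumerating local maxima, using the fact that two cones meet in a hyperplane. Gourdin, Jaumard and Ellaia [8] extended Piyavskii's method to $\alpha>1$ in one variable. In several variables they observed that the hyperplane property is lost, and replaced $F^k$ by a piecewise constant bound. We ask how much more complicated $F^k$ really becomes.

Call a point a *vertex* if exactly $n+1$ cones attain the minimum there and they meet transversally. Let $V(k)$ and $M(k)$ be the largest numbers of vertices and of local maxima of $F^k$ in $R$, over all admissible $f$ and all sets of at most $k$ evaluation points. These points need not be the iterates of any particular algorithm. Put
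$$e(3)=2,\qquad e(n)=\lceil n/2\rceil+1\quad(n\ne3).$$
We prove that for every $n\ge2$, every real $\alpha>1$ and all large $k$,
$$c\,k^{e(n)}\le V(k)\le C\,k^{e(n)}\log^Ck, \tag{1}$$
$$c\,k^{\lfloor n/2\rfloor+1}\le M(k)\le C\,k^{e(n)}\log^Ck, \tag{2}$$
where $c,C>0$ depend only on $n$ and $\alpha$. The exponents in (2) agree when $n$ is even or $n=3$. For odd $n\ge5$ we do not determine the exponent of $M(k)$.

For $\alpha=1$, the number of vertices is $O(k)$ in the plane and $O(k^{\lfloor n/2\rfloor+1})$ in general (see Aurenhammer [3]). The loss of the hyperplane property therefore costs a factor $k$ in the plane and in every odd dimension $n\ge5$. In dimension three it costs at most a polylogarithmic factor.

To our knowledge, the upper bounds previously available for $\alpha>1$ come from general methods. For rational $\alpha$, the theorems of Halperin and Sharir [9] and Sharir [15] give $O(k^{n+\varepsilon})$. When $2\alpha$ is an integer, linearization gives the exponent $\lfloor n/2+\alpha\rfloor$. Neither is subcubic for $n=3$. The construction of Edelsbrunner and Pach [6] gives $\Omega(k^{\lceil n/2\rceil})$ local maxima for constant $f$. Rubin's near-quadratic bound for planar Delaunay triangulations under unit-speed linear motion [14] is a related result. Our bounds also apply to the partitions of semi-discrete optimal transport with the concave cost $\|x-y\|^{1/\alpha}$ (see [7]), which are defined by the same envelopes.

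Section 2 gives a general counting framework. Section 3 applies it in any dimension, ordering points by the value of $F^k$. Section 4 applies it to three variables with a different order and a curvature property of the Hölder cones. Section 5 constructs the examples. One computation is deferred to the appendix.

## 2. A Framework for Counting Intersections of Cones

### 2.1. Notation

We take $L=1$ and write $\beta=1/\alpha\in(0,1)$. Given distinct *centres* $x^j\in\mathbb R^n$ and arbitrary *values* $y_j\in\mathbb R$, set
$$f_j(x)=y_j+\|x-x^j\|^\beta,\qquad F=\min_jf_j,\qquad A(x)=\{j:f_j(x)=F(x)\}.$$
The cones in $A(x)$ are *active* at $x$. A vertex is a point, other than a centre, with exactly $n+1$ active cones whose gradients are affinely independent. We also use the *powers*
$$\pi_j(x,t)=\|x-x^j\|^2-w_j(t),\qquad w_j(t)=\max\{t-y_j,0\}^{2\alpha}.$$
For $x\ne x^j$, the numbers $\pi_j(x,t)$ and $f_j(x)-t$ have the same sign.

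The letters $c,C$ and the constants in $O(\cdot)$ depend only on $n$ and $\alpha$. Two known results are used.

**(F) Uniform finiteness** (Wilkie [17], with [5, Chapter 3]). If a family of subsets of $\mathbb R^m$ is defined by one first-order formula in $+,\times,<,\exp$ with real parameters, then the number of connected components of its members is bounded independently of the parameters. This applies to all conditions below that involve a bounded number of cones.

**(G) The Grünbaum–Kalai–Sarkaria inequality** (Adiprasito [1]; see [10] for another proof of the underlying Lefschetz theorem). A simplicial complex that embeds piecewise linearly in $\mathbb R^{2r}$ has at most $r+2$ times as many faces of dimension $r$ as of dimension $r-1$.

For $n\le3$, Euler's formula can replace (G). When $n=3$ it is applied to the links of the vertices of the complex.

### 2.2. Reduction to generic data

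**PROPOSITION 1.** *A point $x\in R$ is a local maximum of $F$ on $R$ if and only if every feasible direction $v\ne0$ satisfies $\langle v,x^j-x\rangle>0$ for some $j\in A(x)$. Every local maximum is strict.*

*Proof.* If $v$ violates the condition, every active cone increases strictly along $v$. If the condition holds, compactness gives $\delta>0$ such that every feasible unit vector $v$ has $\langle v,x^j-x\rangle\ge\delta$ for some active $j$. Then $f_j(x+\lambda v)<F(x)$ for $0<\lambda<2\delta$. ∎

Any finite set of vertices or strict local maxima persists under small perturbations of the data. For the upper bounds we may thus assume that the data are *generic* in the following sense.

- Any $n+1$ or fewer centres are affinely independent.
- Only one cone is active at each centre.
- On the affine hull of each face of $R$, including $R$ itself, the restrictions of the active cones have affinely independent gradients away from the centres.

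For fixed centres the last two conditions hold for almost all values, the last one by Sard's theorem.

Let $\mathcal K_d$ be the family of sets $A(x)$ of size $d$, where $x\in\mathbb R^n$, and let $N_d=|\mathcal K_d|$. For $\tau\in\mathcal K_d$ choose a *witness* $q_\tau$ with $A(q_\tau)=\tau$. For a family $\mathcal S$ of $d$-sets, let $\partial\mathcal S$ be the family of their $(d-1)$-subsets. Genericity gives $N_d=0$ for $d>n+1$. The differences of the active cones form a submersion, so $\partial\mathcal K_{d+1}\subset\mathcal K_d$ for $d\ge1$.

By Proposition 1, a local maximum in the relative interior of an $r$-dimensional face of $R$ has at least $r+1$ active cones. It is therefore an isolated point of the set where these cones agree on that face. A vertex is likewise an isolated solution in $\mathbb R^n$. By (F),
$$\#\{\text{vertices}\}+\#\{\text{local maxima}\}\le C\,(N_1+\dots+N_{n+1}). \tag{3}$$

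### 2.3. Counting along an order

A family $\mathcal S$ of $d$-sets is *$D$-sparse*, for an integer $D$, if $|\mathcal S'|\le D|\partial\mathcal S'|$ for every $\mathcal S'\subset\mathcal S$.

Let $\mathcal T$ be a nonempty, linearly ordered finite family of $(d+1)$-sets. For disjoint nonempty intervals $I_1,\dots,I_s$ of the order, let $\mathcal S(I_1,\dots,I_s)$ consist of the $d$-sets that are contained in a member of each interval.

The next proposition is in the spirit of divide-and-conquer bounds for Davenport–Schinzel sequences [16] and interval chains [2].

**PROPOSITION 2.** *Suppose that, for some $s$ and $D$, all families $\mathcal S(I_1,\dots,I_s)$ are $D$-sparse. Then, with $h=\lceil\log_2|\mathcal T|\rceil$,*
$$|\mathcal T|\le2^s(1+dDh^s)\,|\partial\mathcal T|.$$

*Proof.* By Hall's theorem, in each family $\mathcal S(I_1,\dots,I_s)$ we can assign to every member one of its $(d-1)$-subsets, using no subset more than $D$ times. Fix these assignments.

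Place the members of $\mathcal T$, in order, at the leaves of a binary tree of height $h$. For $\sigma\in\partial\mathcal T$, call a node a *$\sigma$-fork* if the subtrees of both its children have a leaf containing $\sigma$.

Given $\tau\in\mathcal T$ containing $\sigma$, walk from the root towards $\tau$. Stop at the first node with $s$ $\sigma$-forks among its proper ancestors, or at $\tau$ if there is no such node. Call the stopping node $v(\sigma,\tau)$. For fixed $\sigma$ the walk involves at most $s$ binary choices, so $v(\sigma,\tau)$ takes at most $2^s$ values.

For each $\tau$, choose the $d$-subset $\sigma$ for which $v(\sigma,\tau)$ is closest to the root. At most $2^s|\partial\mathcal T|$ members $\tau$ have $v(\sigma,\tau)=\tau$.

For any other $\tau$, the walk passes $s$ $\sigma$-forks. The subtrees that it avoids at these forks define disjoint intervals $I_1,\dots,I_s$, and $\sigma\in\mathcal S(I_1,\dots,I_s)$. Let $\theta$ be the subset assigned to $\sigma$ in this family, and put $\sigma'=\theta\cup(\tau\setminus\sigma)$.

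By the choice of $\sigma$, the node $v(\sigma',\tau)$ equals $v(\sigma,\tau)$ or descends from it. Hence the intervals are determined by $v(\sigma',\tau)$ and the depths of the $s$ forks. We can therefore recover $\tau=\sigma\cup\sigma'$ by specifying, in turn:

- the set $\sigma'$, in $|\partial\mathcal T|$ ways;
- the node $v(\sigma',\tau)$, in at most $2^s$ ways;
- the depths of the forks, in at most $h^s$ ways;
- the subset $\theta\subset\sigma'$, in $d$ ways;
- the set $\sigma$, in at most $D$ ways. ∎

## 3. An Upper Bound in Any Dimension

We first order the sets by the value of $F$ at their witnesses.

**PROPOSITION 3.** *For generic data and $\lceil n/2\rceil+1\le d\le n$, we have $N_{d+1}\le CN_d\log^Ck$.*

*Proof.* Order $\mathcal T=\mathcal K_{d+1}$ by $F(q_\tau)$, breaking ties arbitrarily. Let $\mathcal S=\mathcal S(I_1,\dots,I_s)$ with $I_1<\dots<I_s$. Associate with each $\sigma\in\mathcal S$ the simplex spanned by its centres. We claim that, if $s$ is a large enough constant, any two of these simplices intersect exactly in their common face, which may be empty.

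Suppose this fails for $\sigma,\sigma'$. Some point then has different barycentric representations in the two simplices. Their difference is a vector $\lambda\ne0$ with
$$\sum_j\lambda_j=0,\qquad\sum_j\lambda_jx^j=0,$$
whose positive entries are indexed in $\sigma$ and whose negative entries are indexed in $\sigma'$. The function
$$\Delta(t)=\sum_j\lambda_j\pi_j(x,t)=\sum_j\lambda_j\big(\|x^j\|^2-w_j(t)\big)$$
does not depend on $x$.

Let $\tau\in\mathcal T$ contain $\sigma$, and take $x=q_\tau$ and $t=F(q_\tau)$. All powers are nonnegative there, and exactly those indexed by $\tau$ vanish. The support of $\lambda$ is not contained in $\tau$, because the centres of $\tau$ are affinely independent. Hence $\Delta(t)<0$. In the same way, $\Delta(F(q_\tau))>0$ when $\tau\supset\sigma'$.

Using $\sigma$ in the odd-numbered intervals and $\sigma'$ in the even-numbered ones, we find that $\Delta$ changes sign at least $s-1$ times. For large $s$ this contradicts (F), and the claim follows.

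Every subfamily of $\mathcal S$ thus generates a $(d-1)$-dimensional complex embedded in $\mathbb R^n\subset\mathbb R^{2(d-1)}$. By (G), $\mathcal S$ is $(d+1)$-sparse. Proposition 2 applies, with $|\mathcal T|\le k^{n+1}$. ∎

Since $N_d\le k^d$, repeated use of Proposition 3 in (3) gives the following.

**THEOREM 1.** *For $n\ge2$ and $\alpha>1$, both $V(k)$ and $M(k)$ are $O(k^{\lceil n/2\rceil+1}\log^Ck)$.*

## 4. Functions of Three Variables

Let $n=3$. Proposition 3 bounds $N_4$ in terms of $N_3$, and we now bound $N_3$ in terms of $N_2$. We choose an order in which a pair that recurs in many intervals must be active at widely different distances from one point. We then show that such pairs form a bounded number of planar graphs.

### 4.1. An order that separates scales

Enclose a finite set $W\subset\mathbb R^3$ in a half-open cube. Subdivide it recursively into eight half-open cubes, and order $W$ by a depth-first traversal. This is the Morton order. Each cube of the subdivision meets $W$ in an interval.

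**PROPOSITION 4.** *For every integer $B$ and every $\Lambda>1$ there is an $s$ with the following property. Given $s$ disjoint nonempty intervals of $W$, there are a point $o$ and radii $0<r_0<\dots<r_B$, with $r_i\ge\Lambda r_{i-1}$, such that every subset of $W$ meeting all the intervals meets all the shells*
$$r_{i-1}\le\|q-o\|<r_i\qquad(1\le i\le B). \tag{4}$$

*Proof.* Pick a representative in each interval. Let $Q_0$ be the smallest cube of the subdivision containing them all. Let $Q_{i+1}$ be the smallest cube containing the representatives in the child of $Q_i$ that has most of them. Then $Q_i$ contains at least $s/8^i$ representatives, so the chain is as long as we wish if $s$ is large. Each set $Q_i\setminus Q_{i+1}$ contains a representative.

The set $Q_i\setminus Q_{i+5}$ meets $W$ in at most two intervals of the order. At most four of the given intervals can meet it without lying inside it. As it contains five representatives, it contains one of the given intervals. Keeping every fifth cube, we may assume that each $Q_i\setminus Q_{i+1}$ contains a given interval.

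Let $\ell_i$ be the side of $Q_i$, and let $o$ be a point of the last cube. Fix an integer $g\ge28$ with $2^g\ge\Lambda$. A set meeting all the intervals has a point $q_j$ in each $Q_j\setminus Q_{j+1}$.

The points $q_{i+1},\dots,q_{i+27}$ lie in distinct cubes of side $\ell_{i+g}$, none of which is $Q_{i+g}$. At most 26 such cubes touch $Q_{i+g}$. So one of these points satisfies
$$\ell_{i+g}\le\|q_j-o\|\le\sqrt3\,\ell_{i+1}<\ell_i.$$
Take as radii $\ell_0,\ell_g,\dots,\ell_{Bg}$ in reverse order. ∎

### 4.2. A normal form for the cones

Put $\psi(x)=\|x\|^\beta/\beta$ and $\gamma=(2-\beta)/(1-\beta)>2$. The map $\nabla\psi(x)=\|x\|^{\beta-2}x$ has inverse $X(g)=\|g\|^{-\gamma}g$. Define
$$\Gamma(z,g)=\psi(z+X(g))-\psi(X(g)),\qquad\epsilon(z,g)=\frac{\|z\|}{\|X(g)\|}=\|z\|\,\|g\|^{\gamma-1},$$
and set $\Gamma(z,0)=0$. We study the cones at points $q$ in two situations.

*Outer centres* ($\|x^j\|$ much larger than $\|q\|$). Put
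$$u=q,\quad p^j=\nabla\psi(-x^j),\quad G(u,p)=\Gamma(u,p),\quad\kappa(p)=\|p\|^{\gamma-2},\quad\nu=2.$$

*Inner centres* ($\|x^j\|$ much smaller than $\|q\|$). Put
$$u=\nabla\psi(q),\quad p^j=-x^j,\quad G(u,p)=\Gamma(p,u),\quad\kappa(p)=1,\quad\nu=\gamma.$$

In both cases $f_j(q)/\beta$ equals
$$\varphi_j(u)=\text{const}_j+G(u,p^j)$$
up to a term independent of $j$. The value of $\epsilon$ at the arguments of $\Gamma$ is $\|q\|/\|x^j\|$ in the outer case and $\|x^j\|/\|q\|$ in the inner case.

**PROPOSITION 5.** *There are $c,C>0$ such that, in both cases, the following holds when $u\ne0$ and $\epsilon\le\eta\le c$. First,*
$$\|\nabla_pG-u\|\le C\eta\|u\|,\qquad\|\nabla_u\nabla_pG-I\|\le C\eta. \tag{5}$$
*Second, let $E$ be the second derivative of $G$ with respect to $p$ in a unit direction $v$. If $|\langle u,v\rangle|\le c\|u\|$, then*
$$c\,\kappa(p)\|u\|^\nu\le E\le C\kappa(p)\|u\|^\nu,\qquad\|\nabla_uE\|\le C\kappa(p)\|u\|^{\nu-1}. \tag{6}$$

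The proof is in the appendix. The lower bound in (6) is a definiteness property of the tensor of Ma, Trudinger and Wang [11], with the sign opposite to the one required in their regularity theory.

### 4.3. Decomposition into planar graphs

Call $q$ a *contact* of the pair $\{a,b\}$ if $\{a,b\}\subset A(q)$ and $|A(q)|=3$.

**PROPOSITION 6.** *There are constants $B$ and $\Lambda$, depending only on $\alpha$, such that for any shells (4) with $r_i\ge\Lambda r_{i-1}$, the graph of pairs having a contact in every shell is a union of at most $C$ planar graphs.*

*Proof.* Take $o=0$. We choose a large integer $T$ and a small $\eta>0$, and then $\Lambda$ and $B$. The constants in the estimates below do not depend on these choices.

*Step 1: classes of edges.* Divide the shells into three runs of $B/3$ consecutive shells. For each edge $\{a,b\}$, some run contains neither $x^a$ nor $x^b$. Discard the first and last shell of that run, and then every second shell. Each of the two centres $x$ is now either inner, with $\|x\|\le\|q\|/\Lambda$, or outer, with $\|q\|\le\|x\|/\Lambda$, for all $q$ in the remaining shells.

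The two centres have the same type. Indeed, suppose that $x^a$ is inner and $x^b$ is outer, and take contacts $q,q'$ with $\|q\|\le\|q'\|/\Lambda$. Then
$$f_a(q')-f_a(q)\ge\big((1-1/\Lambda)^\beta-(2/\Lambda)^\beta\big)\|q'\|^\beta,$$
$$f_b(q')-f_b(q)\le2(\Lambda-1)^{\beta-1}\|q'\|^\beta.$$
The left-hand sides are equal, which is impossible for large $\Lambda$.

Pass to the corresponding variable $u$ of Section 4.2. The remaining shells become shells whose norms are separated by factors of at least $\Lambda^{1-\beta}$. Cover $\mathbb R^3\setminus\{0\}$ by finitely many rotated copies of the sector
$$\mathcal C=\{u:u_1>0,\ \|(u_2,u_3)\|\le\eta u_1\}.$$
For large $B$, each edge has contacts lying in one sector and in $T$ different remaining shells. Classify the edges by their run, type, sector and set of $T$ shells. The number of classes is bounded, so it suffices to show that each class is planar.

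Fix a class, with sector $\mathcal C$. Let $J_1<\dots<J_T$ be the closures of the ranges of $u_1$ on the parts of its $T$ shells in $\mathcal C$. Define the convex sets
$$\Omega_l=\{u\in\mathcal C:u_1\in J_l\}.$$
For large $\Lambda$ we have $\max J_l\le\eta\min J_{l+1}$. We also have $\epsilon\le\eta$ whenever $u\in\mathcal C$, $u_1\le\max J_T$, and $p$ is in the convex hull of the points $p^j$ of the class.

Draw the index $j$ at the point $(p^j_2,p^j_3)$ of the plane, and draw edges as segments. We show that edges with four distinct indices are disjoint. A small perturbation then gives a planar drawing. Suppose, for a contradiction, that two such edges $\{a,b\}$ and $\{a',b'\}$ meet.

*Step 2: ordering the four cones.* For any two of the four indices, integration of (5) gives
$$\varphi_i-\varphi_j=\text{const}+\langle p^i-p^j,u\rangle+O(\eta\|p^i-p^j\|\,\|u\|),$$
$$\nabla(\varphi_i-\varphi_j)=p^i-p^j+O(\eta\|p^i-p^j\|). \tag{7}$$
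Both cones are active somewhere in each $\Omega_l$, so their difference has a zero there. Subtracting the first relation at zeros in $\Omega_1$ and $\Omega_2$ yields
$$|p^i_1-p^j_1|\le C\eta\|p^i-p^j\|. \tag{8}$$

The six projected differences leave a gap of at least $\pi/6$ among directions modulo $\pi$. Rotate about the first axis so that the third axis bisects this gap. For small $\eta$ we then have
$$|p^i_2-p^j_2|\ge\tfrac15\|p^i-p^j\|>0. \tag{9}$$
Rename the indices $1,2,3,4$ by increasing second coordinate. Since the two segments meet, we may assume that either
$$\{a,b\}=\{1,4\},\ \{a',b'\}=\{2,3\}\qquad\text{or}\qquad\{a,b\}=\{1,3\},\ \{a',b'\}=\{2,4\}. \tag{10}$$

*Step 3: three cones behave almost linearly.* Let $\{i,m\}$ be one of the two edges, and let $i<j<m$. Choose $\lambda\in(0,1)$ so that $p^*=\lambda p^i+(1-\lambda)p^m$ has the same second coordinate as $p^j$. Put
$$\iota=p^j-p^*,\qquad H_{ijm}=\varphi_j-\lambda\varphi_i-(1-\lambda)\varphi_m.$$
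We claim that $\iota_3\ne0$ and that
$$\nabla H_{ijm}=\iota_3\,(e_3+O(\eta))\quad\text{on }\Omega_1\cup\dots\cup\Omega_{T-1}. \tag{11}$$

The function $H=H_{ijm}$ is nonnegative at contacts of $\{i,m\}$ and nonpositive where $j$ is active. It therefore has a zero in every $\Omega_l$. Write $H=\text{const}+H_1-H_2$, where
$$H_1=G(u,p^j)-G(u,p^*),\qquad H_2=\lambda G(u,p^i)+(1-\lambda)G(u,p^m)-G(u,p^*).$$
By (5),
$$H_1=\langle\iota,u\rangle+O(\eta\|\iota\|\,\|u\|),\qquad\nabla H_1=\iota+O(\eta\|\iota\|).$$

The interpolation error $H_2$ is the integral of $E$ along $[p^i,p^m]$ against a positive kernel independent of $u$. By (8), the direction of this segment satisfies the hypothesis of (6). Hence, for some $\bar\kappa>0$ independent of $u$,
$$c\bar\kappa\|u\|^\nu\le H_2\le C\bar\kappa\|u\|^\nu,\qquad\|\nabla H_2\|\le C\bar\kappa\|u\|^{\nu-1}.$$

Take zeros $u'\in\Omega_{T-1}$ and $u''\in\Omega_T$ of $H$. Since $\|u'\|\le2\eta\|u''\|$,
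$$\tfrac c2\bar\kappa\|u''\|^\nu\le H_2(u'')-H_2(u')=H_1(u'')-H_1(u')\le C\|\iota\|\,\|u''\|.$$
Thus $\iota\ne0$. As $\nu\ge2$, we also get $\bar\kappa\|u\|^{\nu-1}\le C\eta\|\iota\|$ on $\Omega_1\cup\dots\cup\Omega_{T-1}$. On that set, therefore,
$$H=\text{const}+\langle\iota,u\rangle+O(\eta\|\iota\|\,\|u\|),\qquad\nabla H=\iota+O(\eta\|\iota\|).$$
Comparing zeros in $\Omega_1$ and $\Omega_2$ gives $|\iota_1|\le C\eta\|\iota\|$. Since $\iota_2=0$, this proves (11).

*Step 4: a common cross-section.* Call $u\in\mathcal C$, with $u_1\le\max J_T$, an *$ab$-point* if
$$\varphi_a(u)=\varphi_b(u)\le\min\{\varphi_{a'}(u),\varphi_{b'}(u)\}$$
and the four values are not all equal. Define $a'b'$-points symmetrically. No point is of both kinds, and every $\Omega_l$ contains points of each kind.

By (F), the set of first coordinates of the points of either kind is a union of at most $s_0$ intervals, where $s_0$ depends only on $\alpha$. Take $T=4s_0+3$. Some $J_l$ with $l<T$ contains no endpoint of these intervals, and is therefore contained in both sets. So $\Omega_l$ contains an $ab$-point $u$ and an $a'b'$-point $u'$ with the same first coordinate. Put $z=u-u'\ne0$.

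*Step 5: the contradiction.* In the first case of (10), consider $H_{124}$ and $H_{134}$. In the second, consider $H_{123}$ and $-H_{234}$. In either case both functions are nonnegative at $u$ and nonpositive at $u'$.

By (11), their gradients are $h_2(e_3+O(\eta))$ and $h_3(e_3+O(\eta))$. Here $h_j\ne0$ is the signed height of the drawn segment $a'b'$ above the drawn segment $ab$ at abscissa $p^j_2$. The segments meet, so $h_2$ and $h_3$ have opposite signs. Integrating both gradients along $[u',u]$ gives $|z_3|\le C\eta\|z\|$.

Since $z_1=0$, the vector $z$ is nearly parallel to $e_2$. By (7) and (9), the increments $\varphi_j(u)-\varphi_j(u')$ are strictly monotone in $j=1,2,3,4$.

On the other hand, the definitions of $u$ and $u'$ show that the increments of $a$ and $b$ are no larger than those of $a'$ and $b'$. Thus $\{a,b\}$ is $\{1,2\}$ or $\{3,4\}$, contrary to (10). ∎

**THEOREM 2.** *For $n=3$ and $\alpha>1$, both $V(k)$ and $M(k)$ are $O(k^2\log^Ck)$.*

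*Proof.* Order $\mathcal K_3$ by the Morton order of its witnesses. By Propositions 4 and 6, there is a constant $s$ for which every $\mathcal S(I_1,\dots,I_s)$ is a union of a bounded number of planar graphs. It is therefore $D$-sparse for a constant $D$.

Proposition 2 gives $N_3\le CN_2\log^Ck$, and Proposition 3 gives $N_4\le CN_3\log^Ck$. The result follows from (3). ∎

## 5. Worst-Case Examples

In the following examples every cone is active somewhere. This makes the data those of a Hölder function, namely $F$ itself. Indeed, $F$ has Hölder constant 1, and $F(x^j)<y_j$ would imply $F<f_j$ everywhere.

Translating the centres, and scaling centres by $\lambda$ and values by $\lambda^\beta$, places any example inside $R$.

Note also that the gradients of $n+1$ active cones are affinely independent exactly when the system $f_j(x)=t$, or equivalently $\pi_j(x,t)=0$, has a nonsingular Jacobian in $(x,t)$.

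### 5.1. Many local maxima

For $\alpha>1$, a cone can have any nonzero gradient at a given point. We use this to simulate a translating polyhedron, a product of polygons, that passes over a row of small balls.

**THEOREM 3.** *For $n\ge2$ and $\alpha>1$, both $V(k)$ and $M(k)$ are $\Omega(k^{\lfloor n/2\rfloor+1})$.*

*Proof.* Let $m=\lfloor n/2\rfloor$, $K\ge2$ and $\vartheta=\pi/(2K)$. Let $\mathcal N$ consist of the unit vectors
$$a_{i,l}=\cos(l\vartheta)\,e_{2i-1}+\sin(l\vartheta)\,e_{2i}\qquad(1\le i\le m,\ 0\le l\le K),$$
together with $e_n$ if $n$ is odd. For $\mathbf l\in\{0,\dots,K-1\}^m$ put
$$z_{\mathbf l}=\sum_{i=1}^m\frac{a_{i,l_i}+a_{i,l_i+1}}{1+\cos\vartheta},$$
adding $e_n$ if $n$ is odd.

All the points $z_{\mathbf l}$ have the same norm $r$. Each is a positive combination of a basis $\mathcal N_{\mathbf l}\subset\mathcal N$. Moreover $\langle a,z_{\mathbf l}\rangle\le1$ for $a\in\mathcal N$, with equality exactly on $\mathcal N_{\mathbf l}$.

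With $\mathbf 1=(1,\dots,1)$, we have $\langle a,\mathbf 1\rangle>0$ for all $a\in\mathcal N$. Define
$$\ell_a(\xi)=\frac{1-\langle a,\xi\rangle}{\langle a,\mathbf 1\rangle}.$$
Then $\ell_a(z_{\mathbf l}-t\mathbf 1)\ge t$, with equality exactly for $a\in\mathcal N_{\mathbf l}$.

For a small $\lambda>0$, we use two kinds of cones.

- For each $a\in\mathcal N$, take the centre $\rho_aa$, where $\beta\rho_a^{\beta-1}=1/\langle a,\mathbf 1\rangle$, and the value $\lambda\ell_a(0)-\rho_a^\beta$. As $\lambda\to0$, the function $f_a(\lambda\xi)/\lambda$ tends to $\ell_a(\xi)$ in $C^1$ on compact sets.
- For $h=1,\dots,K$, put $t_h=3rh$. Take the centre $-\lambda t_h\mathbf 1$ and the value $-(\lambda r)^\beta$. For bounded $t$, the inequality $f_h(\lambda\xi)\ge\lambda t$ reads
$$\|\xi+t_h\mathbf 1\|\ge(r^\beta+\lambda^{1-\beta}t)^\alpha,$$
and its right-hand side tends to $r$ in $C^1$.

Fix $\mathbf l$ and $h$. The limiting system
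$$\ell_a(\xi)=t\quad(a\in\mathcal N_{\mathbf l}),\qquad\|\xi+t_h\mathbf 1\|=r$$
has the solution $(\xi,t)=(z_{\mathbf l}-t_h\mathbf 1,\ t_h)$. This solution is nonsingular, because the first $n$ equations define a line and $\langle z_{\mathbf l},\mathbf 1\rangle>0$. All other limiting inequalities are strict there. For small $\lambda$, the implicit function theorem gives a vertex with exactly these active cones.

The directions from this vertex to its active centres tend to the vectors of $\mathcal N_{\mathbf l}$ and to $-z_{\mathbf l}/r$. These vectors positively span $\mathbb R^n$, so the vertex is a local maximum by Proposition 1.

We obtain $K^{m+1}$ such points from $O(K)$ cones. ∎

### 5.2. An additional factor in odd dimensions

As in the planar example of Aurenhammer and Edelsbrunner [4] for multiplicative weights, we cut a thin bundle of faces many times. Here the bundle is cut in two independent ways.

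**THEOREM 4.** *For odd $n\ge5$ and $\alpha>1$, we have $V(k)=\Omega(k^{(n+3)/2})$.*

*Proof.* Write $n=2m+1$ with $m\ge2$, and $x=(\zeta,\xi,\omega)\in\mathbb R^{m-1}\times\mathbb R^m\times\mathbb R^2$. Fix $K\ge2$. The first three steps take place in the subspace $\xi=0$.

*Step 1: a moving circle.* Choose affinely independent points $v_1,\dots,v_m\in\mathbb R^{m-1}$ of norm at most $1/10$. Set $y_1=-1$ and $y_2=\dots=y_m=-2$, and define $r_i>0$ by
$$r_i^2=w_i(0)-\|v_i\|^2-1/4.$$
Take $m$ *base cones*, with values $y_i$ and centres $(v_i,r_ie_{i+1},0)$, where $e_{m+1}=e_1$. With $\rho=\|\omega\|$, their powers are
$$\pi_i=\|\zeta-v_i\|^2+r_i^2+\rho^2-w_i(t).$$

At $t=0$, the system $\pi_1=\dots=\pi_m=0$ has the solution $(\zeta,\rho)=(0,1/2)$. It is nonsingular, since the differences of the equations determine $\zeta$ and then one equation determines $\rho$. It therefore continues smoothly to a solution $(\zeta(t),\rho(t))$ on a small interval $I$ about 0. The base cones all take the value $t$ on the circle
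$$C_t=\{(\zeta(t),0,\omega):\|\omega\|=\rho(t)\}.$$

*Step 2: cuts in the angular direction.* Add $K$ *small cones*, with centres equally spaced on $C_0$ and values $-(4K)^{-\beta}$. Their sublevel sets at level 0 are disjoint balls of radius $1/(4K)$, whose boundaries cross $C_0$ transversally. Shrink $I$ so that, for each $t\in I$, the balls at level $t$ are disjoint and their boundaries cross $C_t$ transversally.

*Step 3: cuts in the direction of $t$.* Put $v_0=2v_2-v_1$. For $\bar t\in I$, choose $y<-2$ such that $w(t)=(t-y)^{2\alpha}$ satisfies
$$w'(\bar t)=2w_2'(\bar t)-w_1'(\bar t). \tag{12}$$
This is possible since $w_2'>w_1'>0$ near 0.

Consider a cone with value $y$ and centre $(v_0,re_1,0)$, and let $\pi$ be its power. The terms in $\zeta$ and $\rho$ cancel in $\pi-2\pi_2+\pi_1$. Hence the value of $\pi$ on $C_t$ is
$$\Delta(t)=\text{const}-w(t)+2w_2(t)-w_1(t),$$
and $\Delta'(\bar t)=0$ by (12).

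Each of $w,w_1,w_2$ satisfies the same equation
$$w''=c_\alpha\,(w')^{(2\alpha-2)/(2\alpha-1)},\qquad c_\alpha>0.$$
Since $\alpha>1$, the exponent lies in $(0,1)$. Strict concavity and (12) give $\Delta''(\bar t)>0$. By continuity, we may shrink $I$ so that $\Delta''>0$ on $I$ for every choice of $\bar t\in I$.

Given a small $\mu>0$, we obtain $\Delta(\bar t)=-\mu$ by setting
$$r^2=w(\bar t)-\|\zeta(\bar t)-v_0\|^2-\rho(\bar t)^2-\mu.$$
The right-hand side is positive when $I$ and $\mu$ are small.

Add $K$ such *cutting cones*, for distinct interior points $\bar t_1,\dots,\bar t_K$ of $I$. For small $\mu$, the sets $\{t\in I:\Delta_j(t)\le0\}$ are disjoint intervals interior to $I$. Let $t_j$ be the left endpoint of the $j$th interval. It is a simple zero of $\Delta_j$, and the other functions $\Delta_{j'}$ are positive there.

For each cutting cone $j$ and each small cone $h$, there is now a point of $C_{t_j}$ at which the powers of $j$, $h$ and the base cones vanish, while all other powers are positive. These $m+2$ equations in $(\zeta,\omega,t)$ are nonsingular: the base cones determine $(\zeta,\rho)$ from $t$, the cutting cone determines $t$, and the small cone determines the angle of $\omega$.

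*Step 4: splitting the base cones.* Replace base cone $i$ by $K+1$ cones with value $y_i$ and centres
$$(v_i,\ r_ie_{i+1}+l\delta e_i,\ 0),\qquad l=0,\dots,K,$$
where $\delta>0$. Since $m\ge2$, the vectors $e_{i+1}$ and $e_i$ are orthogonal. The copies $l$ and $l+1$ therefore agree exactly on the hyperplane $\xi_i=(l+\frac12)\delta$, and all other copies are larger there.

Fix $\mathbf l\in\{0,\dots,K-1\}^m$ and impose the $m$ equations $\xi_i=(l_i+\frac12)\delta$. For each pair $(j,h)$, the remaining $m+2$ equations tend in $C^1$ to those of Step 3 as $\delta\to0$. For small $\delta$ they have a nonsingular solution, with exactly $2m+2=n+1$ active cones.

This gives $K^{m+2}$ vertices from $m(K+1)+2K$ cones. ∎

Theorems 1 and 2 give the upper bounds in (1) and (2). Theorem 3 gives the lower bound in (2), and also that in (1) when $n$ is even or $n=3$. Theorem 4 covers the remaining dimensions in (1).

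## 6. Appendix

*Proof of Proposition 5.* For $\lambda>0$ we have $X(\lambda^{\beta-1}g)=\lambda X(g)$, and hence
$$\Gamma(\lambda z,\lambda^{\beta-1}g)=\lambda^\beta\Gamma(z,g).$$
This scaling preserves $\epsilon$ and multiplies the two sides of each estimate by the same factor. We may therefore assume that $\|g\|=1$, so that $\epsilon=\|z\|$. The case $g=0$ occurs only for outer centres. It follows by continuity from the estimates for $g\ne0$, since $\gamma>2$.

The function $\Gamma$ is smooth near the compact set $\{\|z\|\le1/2,\ \|g\|=1\}$. Its Taylor expansion in $z$ is
$$\Gamma(z,g)=\langle z,g\rangle+\tfrac12\Big(\|g\|^\gamma\|z\|^2-(2-\beta)\|g\|^{\gamma-2}\langle g,z\rangle^2\Big)+O(\|z\|^3),$$
and it may be differentiated in either variable. This gives (5) and the upper bounds in (6). It remains to bound $E$ from below.

For inner centres, $u=g$ and
$$E=1-(2-\beta)\langle g,v\rangle^2+O(\|z\|).$$
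This is at least $1/2$ when $\|z\|$ and $|\langle g,v\rangle|$ are small.

For outer centres, $u=z$. Suppose first that $\langle z,v\rangle=0$, and put $b=\langle g,v\rangle$. Using $(2-\beta)(\gamma-2)=\beta\gamma$, we get
$$E=\frac\gamma2\Big(\big(1+(\gamma-2)b^2\big)\|z\|^2-\beta\big(1+(\gamma-4)b^2\big)\langle g,z\rangle^2\Big)+O(\|z\|^3).$$
Since $\langle g,z\rangle^2\le\|z\|^2$, it follows that
$$E\ge\frac\gamma2(1-\beta)\|z\|^2-C\|z\|^3.$$
Allowing $|\langle z,v\rangle|\le c\|z\|$ changes the quadratic term by $O(c\|z\|^2)$. A sufficiently small $c$ gives the required bound. ∎
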